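# A SQUARE-ROOT LAW FOR KNOWLEDGE TRANSFER IN PARTIAL LINEAR MODELS WITH PRIVACY GUARANTEE: MINIMAX RATES AND EFFICIENT INFERENCE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Sites that measure the same covariates can pool their data to remove nonparametric confounding. We determine how much of this benefit survives when every site must privatize what it sends. For the coefficient of a partial linear model with a known design density, we obtain the minimax rate up to logarithmic factors. The result covers all interactive protocols, every Sobolev smoothness and every degree of source-target similarity. The parametric rate is governed by a square-root law, which also holds for an unknown density with no smoothness: $K$ private sources of size $n$ remove as much confounding bias as $n\epsilon\sqrt K$ pooled records. With fixed $\epsilon$ and $N$ records in sites of size $N^\gamma$, the smoothness threshold for root-$N$ inference in dimension $d$ is therefore $d/(2+2\gamma)$. Above the threshold, and for $\gamma>0$, we construct confidence intervals with the non-private oracle variance. The lower bounds rest on a dimension-free inequality for the information that an interactive private transcript carries about a degenerate U-statistic.

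*Key words and phrases:* Transfer learning, partial linear model, differential privacy, interactive protocols, minimax rate, semiparametric efficiency.

## 1. Introduction

The partial linear model (PLM) of Engle et al. (1986) separates an effect of interest from a confounder of unknown form:

$$Y=\beta X+g(W)+U,\qquad X=f(W)+V. \tag{1.1}$$

Here $W\in[0,1]^d$, and $f$ and $g$ have smoothness $\alpha$. Bounding the bias by a product of two nuisance errors gives root-$N$ inference from $N$ records when $\alpha>d/2$. Undersmoothing lowers the requirement to $\alpha>d/4$ (Donald and Newey, 1994; Newey and Robins, 2018). This is the true boundary for second-order functionals of this kind (Bickel and Ritov, 1988; Robins et al., 2008, 2009). The gain comes from comparing records whose values of $W$ are very close.

Transfer learning supplies more records, which may inform either the coefficient or the nuisance (He et al., 2024). When the records are sensitive, however, each site must privatize its own messages (Li et al., 2024). Zhu et al. (2026) brought the PLM into this setting under the name source-target-wise differential privacy (STDP). They give upper bounds for a sparse coefficient vector. In their analysis the nuisance lies in a reproducing kernel Hilbert space (RKHS), is fitted on the target alone, and is assumed negligible. They observe that their intervals gain nothing from transfer at first order, and they ask about the statistical and privacy costs when the sources also have nonparametric components. The difficulty is that the nearest neighbours of a record are then usually held by other sites.

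The closest earlier result is that of Butucea et al. (2023). For the integrated square of a univariate density, with one record per site and sequential interaction, they show that the elbow moves from $1/4$ to $1/2$. Issartel (2026) gives general lower bounds for functionals in the same privacy model. Kormos and van der Vaart (2026) develop doubly robust inference under a fixed local mechanism. With many records per site, Cai et al. (2024) determine nonparametric testing rates when each site sends a single message. None of these results determines the cost of a nuisance function when sites hold many records and may consult them repeatedly.

This paper determines that cost. Our main contributions are as follows.

- We find the minimax rate for the target coefficient (Theorem 1). The lower bound loses no logarithm and allows any number of rounds, with reuse of records. The upper bound satisfies pure differential privacy.

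- We characterize when the parametric rate is attainable, and attain it without knowledge or smoothness of the design density (Theorem 2 and Corollary 1). We also obtain oracle confidence intervals (Theorem 3). Transfer can shorten these by a polynomial factor, even when the source coefficients are unrelated to the target coefficient.

- We prove a second-order information inequality for interactive private protocols (Theorem 4). It does not depend on the regression model.

NOTATION: Constants $c,C,C_1,\dots$ and those hidden in $\lesssim$ and $\asymp$ depend only on $\alpha$, $d$ and the density bound $p_0$ below. With $N$ the total sample size, put $\ell=\log(eN)$, and write $x\preccurlyeq y$ for $x\le C\ell^Cy$. The truncation of $x$ to $[-R,R]$ is $[x]_R$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure, and $\langle u,v\rangle_p=\int uvp$. For vectors they are Euclidean. The identity is $\mathbf I$.

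Section 2 describes the model and the algorithms. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Materials at the end.

## 2. Background and Method

### 2.1 Problem Setup

The target $k=0$ holds a dataset $\mathcal D_0$ of $n_0$ records. Each source $k\in[K]$ holds a dataset $\mathcal D_k$ of $n\ge n_0$ records, and $N=n_0+Kn$. Records are independent, and identically distributed within each site. At site $k$,

$$Y=\beta^{(k)}X+g^{(k)}(W)+U,\qquad X=f(W)+V .$$

The law of $(W,X)$ is common to all sites, while the functions $g^{(k)}$ may all differ. The density $p$ of $W$ satisfies $p_0^{-1}\le p\le p_0$ for a known $p_0>1$. A known nonempty set $\mathcal A\subseteq[K]$ of transferable sources satisfies $|\beta^{(k)}-\beta^{(0)}|\le h$ for $k\in\mathcal A$. We take $X$ scalar in order to isolate the cost of the nuisance.

A *protocol* has an arbitrary finite number of rounds. In each round one site, chosen on the basis of earlier messages, publishes a function of its data, its private random seed and the earlier messages. The *transcript* $T$ consists of all messages and any public randomness.

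**Definition 1.** A protocol is $(\epsilon,\delta)$-STDP if

$$\mathbb P(T\in E\mid\mathcal D)\le e^\epsilon\,\mathbb P(T\in E\mid\mathcal D')+\delta$$

for all measurable $E$ and all collections of datasets $\mathcal D,\mathcal D'$ that differ in one record at one site.

This is the condition of Zhu et al. (2026), imposed on everything that leaves a site. It covers the federated protocols of Li et al. (2024). For $n=1$ it is fully interactive local privacy. Throughout, $1/N\le\epsilon\le1$.

The responses used for estimation come from a group $\mathcal S$ of $L$ sites, each of size $\nu$. There are two choices:

$$\mathcal S=\{0\}:\ (L,\nu,h_{\mathcal S})=(1,n_0,0),\qquad \mathcal S=\mathcal A:\ (L,\nu,h_{\mathcal S})=(|\mathcal A|,n,h).$$

Three quantities govern the rates:

$$\omega=2\alpha/d,\qquad I=I_{\mathcal S}=L(\nu\wedge\nu^2\epsilon^2),\qquad M=Kn^2\epsilon^2 .$$

The private parametric rate is $1/I$. Note that $I\le N$ and $I\le M\le N^2$.

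### 2.2 Sieve-based Nonparametric Estimation

Let $\mathcal F=\{v:\|v\|_{H^\alpha}\le1,\ \|v\|_\infty\le1\}$, where $H^\alpha$ is the Sobolev space on $[0,1]^d$ and $\alpha>0$. Divide the unit cube into $m_j=2^{jd}$ dyadic cubes. Let $\mathcal V_j$ be the space of piecewise polynomials of degree at most $\lceil\alpha\rceil$ on this partition.

Let $\Pi_j$ and $P_j$ be the orthogonal projections onto $\mathcal V_j$ for $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_p$, with $P_{-1}=0$. The operator $\Gamma_jv=\Pi_j(pv)$ on $\mathcal V_j$ is symmetric with spectrum in $[p_0^{-1},p_0]$. It satisfies $\Pi_j(pv)=\Gamma_jP_jv$ for all $v\in L^2$. Polynomial approximation (Dupont and Scott, 1980) gives

$$\|v-P_jv\|^2\lesssim m_j^{-\omega},\qquad v\in\mathcal F. \tag{2.1}$$

These operators act cube by cube. Equivalence of norms on polynomials therefore gives three facts.

- The operators $\Pi_j$, $P_j$ and $\Gamma_j^{-1}$ are bounded in supremum norm, uniformly in $j$.
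- The kernel $\mathcal K_j$ of $P_j$ in $L^2(p)$ is bounded by $Cm_j$. It vanishes unless its arguments share a cube.
- The piecewise Legendre orthonormal basis $(e_r)$ of $\mathcal V_j$ satisfies $\sum_r|e_r(w)|\le C_1\sqrt{m_j}$.

Put $R=\ell^2$. For a public function $u$ and a fold $\mathcal I$ of records, define the private gradient

$$\mathsf G_j(u)=\frac1{|\mathcal I|}\sum_{k=0}^K\sum_r\Big\{\sum_{i\in\mathcal I\cap\mathcal D_k}[X_i-u(W_i)]_R\,e_r(W_i)+\Delta_{kr}\Big\}e_r .$$

Site $k$ publishes the terms in braces. The $\Delta_{kr}$ are independent Laplace variables of scale $2C_1R\sqrt{m_j}/\epsilon$.

**Algorithm 1** (Private transfer of the nuisance)

INPUT: A level $J$ and training records. Split the records into equal folds, one for each call of $\mathsf G$.

- (a) If $p$ is known, set $\hat f=\sum_{j=0}^J(P_j-P_{j-1})\Gamma_j^{-1}\mathsf G_j(0)$.
- (b) If $p$ is unknown, start from $u=0$. For $j=J,J-1,\dots,0$, repeat the update $u\leftarrow u+p_0^{-1}\mathsf G_j(u)$ a total of $t_*=\lceil20p_0^2\ell\rceil$ times. Set $\hat f=u$.

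OUTPUT: $\hat f$.

Version (b) runs from fine to coarse, as in a multigrid correction. A rough density moves the large fine-scale privacy noise into the coarse directions, where $g^{(k)}$ has most of its mass. Each coarser level removes the noise that has reached it.

### 2.3 Estimation of the Coefficient

Write $m=m_J$ and $\theta=m/\sqrt M$.

**Algorithm 2** (Private estimation of the coefficient)

INPUT: A group $\mathcal S$, a level $J$, and one of the following two routes.

*Across sites.*

1. Reserve a set $\mathcal E$ of $\lceil L\nu/2\rceil$ records of $\mathcal S$. Compute $\hat f$ from all other records.
2. Put $R'=\ell^{C_2}(1+\theta)$ with $C_2$ large. Each site of $\mathcal S$ publishes its sums over $\mathcal E$ of $[X-\hat f(W)]_{R'}[Y]_R$ and $[X-\hat f(W)]_{R'}[X]_R$, each with Laplace noise of scale $4RR'/\epsilon$.
3. Let $S_Y$ and $S_X$ be the two totals divided by $|\mathcal E|$.

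*Within sites.*

1. Each site of $\mathcal S$ forms a $\nu\times\nu$ matrix $Q$. If $p$ is known, $Q_{ii}=1$ and $Q_{ii'}=-\mathcal K_J(W_i,W_{i'})/(\nu-1)$ for $i\ne i'$. If $p$ is unknown, $Q$ is the residual projection matrix of least squares on $\mathcal V_J$.
2. In both cases $Q$ has one diagonal block per cube. Set to zero every block with more than $R$ records, and truncate all $X_i,Y_i$ at $R$.
3. Publish $\mathbf X^\top Q\mathbf Y$ and $\mathbf X^\top Q\mathbf X$, each with Laplace noise of scale $CR^4(1+m/\nu)/\epsilon$. Let $S_Y$ and $S_X$ be the totals divided by $L\nu$.

OUTPUT: $\hat\beta=[S_Y/(S_X\vee\frac14)]_1$.

Both routes are $(\epsilon,0)$-STDP by the Laplace mechanism (Dwork et al., 2006). In the first, each record belongs to at most one fold. In the second, replacing a record changes at most two blocks, and each block contributes $O(R^4(1+m/\nu))$.

The first route builds on the idea of Butucea et al. (2023) of releasing an undersmoothed estimate and evaluating it on fresh records. The second privatizes the statistics of Robins et al. (2008) and Donald and Newey (1994).

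## 3. Theoretical Results

### 3.1 Minimax Rate and the Square-Root Law

**Assumption 1.** At every site, $\mathbb E(V\mid W)=0$, $\mathbb E(V^2\mid W)\ge1/2$ and $\mathbb E(e^{V^2/8}\mid W)\le2$. Also $\mathbb E(U\mid W,X)=0$ and $\mathbb E(e^{U^2/8}\mid W,X)\le2$.

**Assumption 2.** The functions $f$ and $g^{(k)}$ belong to $\mathcal F$, and $|\beta^{(k)}|\le1$, for all $k$.

Let $\mathcal P$ be the model of Section 2.1 under these assumptions. Let $\mathcal P(p)$ be its submodel with a given density $p$. Define

$$\psi_{\mathcal S}=\frac1I+\min\Big\{(IM)^{-\frac{\omega}{1+\omega}},\ (L\nu^2)^{-\frac{2\omega}{1+2\omega}}+(L\nu^4\epsilon^2)^{-\frac{\omega}{1+\omega}}\Big\}, \tag{3.1}$$

$$\Psi=1\wedge\psi_{\{0\}}\wedge(h^2+\psi_{\mathcal A}).$$

**Theorem 1.** *There is a constant $c_0$ such that, for every density $p$ as above and every $0\le\delta\le N^{-c_0}$,*

$$\Psi\ \lesssim\ \inf\,\sup_{\mathcal P(p)}\mathbb E(\hat\beta-\beta^{(0)})^2\ \preccurlyeq\ \Psi .$$

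*The infimum is over all $(\epsilon,\delta)$-STDP protocols and all estimators $\hat\beta(T)$. Moreover, every interval based on $T$ with coverage at least $0.95$ on $\mathcal P(p)$ has worst-case expected length $\gtrsim\Psi^{1/2}$.*

The first entry of the minimum in (3.1) comes from pairs of records at different sites. The second comes from pairs at the same site.

**Theorem 2.** *Let $m_*=\nu\vee n\epsilon\sqrt K$. For either group $\mathcal S$, there is an $(\epsilon,0)$-STDP estimator that does not use $p$ and satisfies*

$$\sup_{\mathcal P}\mathbb E(\hat\beta-\beta^{(0)})^2\preccurlyeq h_{\mathcal S}^2+I^{-1}+m_*^{-4\alpha/d}.$$

**Corollary 1** (Square-root law). *Take $\mathcal S=\mathcal A$ if $h=0$, or $\mathcal S=\{0\}$ if $h\ge1$. Let $\delta\le N^{-c_0}$ and $\varrho=I\,m_*^{-4\alpha/d}$.*

*(i) If $\varrho\le1$, the minimax risk over $\mathcal P$ is $\preccurlyeq1/I$.*

*(ii) If $\varrho\ge1$, it is $\gtrsim\varrho^{1/(1+2\omega)}/I$, even if $p$ is known.*

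A trusted curator holding all the records corresponds to a single source of size about $Kn$, and so has $m_*\asymp Kn$. Without one, the factor $K$ becomes $\epsilon\sqrt K$.

**Remark 1.** Let $\epsilon$ be fixed, $h=0$, $\mathcal A=[K]$ and $n\asymp N^\gamma$. The minimax risk is $N^{-b+o(1)}$, where

$$b=1\wedge\max\Big\{\frac{(2+\gamma)\omega}{1+\omega},\ \frac{2(1+\gamma)\omega}{1+2\omega}\wedge\frac{(1+3\gamma)\omega}{1+\omega}\Big\}.$$

Thus $b=1$ exactly when $\alpha\ge d/(2+2\gamma)$. For $\gamma\le1/2$ this is the only elbow. For $1/2<\gamma<1$ there are three, at $\omega=(1-\gamma)/(4\gamma)$, $\omega=\gamma/2$ and $\omega=1/(1+\gamma)$. At $\gamma=1$ we recover the non-private exponent. At $\gamma=0$ and $d=1$ we recover the exponent of Butucea et al. (2023).

**Remark 2.** The space $H^\alpha$ is an RKHS exactly when $\alpha>d/2$. Since $M\ge I$, part (i) then applies whenever $I\ge1$. A Sobolev RKHS nuisance therefore costs at most logarithms, whatever the number of sites.

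### 3.2 Efficient Estimation and Statistical Inference

Let $\tau^2=\mathbb EV^2$ and $\sigma^2=\mathbb E(V^2U^2)/\tau^4$, computed at the target. This is the asymptotic variance of the non-private regression of $Y-\mathbb E(Y\mid W)$ on $X-f(W)$, with both conditional means known. Under homoscedastic errors it is the semiparametric efficiency bound.

**Theorem 3.** *Consider a sequence of laws in $\mathcal P$ with $N\to\infty$, in which every site of $\mathcal S$ has the target's distribution. Suppose that, for a fixed $c>0$,*

$$\nu\epsilon^2\ge N^c,\qquad (n\epsilon\sqrt K)^{4\alpha/d}\ge N^cL\nu,\qquad \mathbb E(V^2U^2)\ge c .$$

*Then an $(\epsilon,0)$-STDP protocol that does not use $p$ yields $\hat\beta$ and $\hat\sigma$ with*

$$\sqrt{L\nu}\,(\hat\beta-\beta^{(0)})/\sigma\xrightarrow{D}\mathrm N(0,1),\qquad\hat\sigma/\sigma\xrightarrow{P}1 .$$

The interval $\hat\beta\pm1.96\,\hat\sigma/\sqrt{L\nu}$ thus has asymptotic coverage $0.95$ and oracle length. When $K\epsilon^2\ge1$, the second condition is necessary apart from the factor $N^c$, by Theorem 1 and Corollary 1.

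**Remark 3.** For $\mathcal S=\{0\}$, the theorem makes no use of the source responses. If $\alpha<d/4$, every private interval based on the target alone is polynomially longer than $n_0^{-1/2}$ in the worst case. This follows from Theorem 1 with $K=1$ and $n=n_0$. With enough private source data, the target obtains the oracle interval for any $\alpha>0$.

### 3.3 A Second-Order Information Inequality

Bounds on Fisher information control conditional expectations of sums. The least favourable direction in the PLM has instead a degenerate U-statistic as its score. The next theorem controls such statistics.

**Theorem 4.** *Let $T$ be the transcript of an $(\epsilon,\delta)$-STDP protocol on independent records, with site sizes $n_k\le n$. Let $z_i\in\mathbb R^D$ be a function of record $i$ with*

$$\mathbb Ez_i=0,\qquad\mathbb Ez_iz_i^\top\preceq\mathbf I,\qquad\mathbb E\|z_i\|^8\le\kappa^8,$$

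*where $\kappa\ge1$. Put $Z_k=\sum_{i\in\mathcal D_k}z_i$ and $Z_{\mathcal B}=\sum_{k\in\mathcal B}Z_k$. If $\delta\le\{\epsilon/(n\kappa)\}^{20}$, the following hold with an absolute constant $C$.*

*(i) For every site, $\mathbb E\|\mathbb E(Z_k\mid T)\|^2\le Cn_k^2\epsilon^2$.*

*(ii) For disjoint sets of sites $\mathcal B$ and $\mathcal B'$,*

$$\mathbb E\big[\mathbb E(\langle Z_{\mathcal B},Z_{\mathcal B'}\rangle\mid T)^2\big]\le C\epsilon^2\sum_{k\in\mathcal B}\sum_{k'\in\mathcal B'}n_kn_{k'}(n_k+n_{k'}).$$

Part (i) is the familiar tracing bound (Cai et al., 2021), and part (ii) is the new ingredient. Without privacy, the left side of (ii) can equal $D\sum n_kn_{k'}$. Privacy thus caps the effective dimension at order $n\epsilon^2$, however the sites interact. Combining (i) with the Cauchy–Schwarz inequality gives only the order $(n\epsilon^2)^2$ in its place.

Related two-party results concern private inner products (McGregor et al., 2010) and the communication cost of estimating a correlation (Hadar et al., 2019). Theorem 4 allows any number of sites and very sparse vectors $z_i$. Both features are needed here.

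## 4. Discussion

Under site-wise privacy, the information about the coefficient grows linearly in the number of sites. The resolution at which confounding can be removed at no cost in variance grows only as its square root. This gap determines the smoothness needed for parametric inference, and further interaction cannot close it.

The lower bound also applies to one coordinate of a sparse high-dimensional PLM, because sites can simulate irrelevant covariates from their private seeds. We do not give matching upper bounds for that model.

Several other questions remain. The upper bounds lose logarithms and use $\alpha$, $h$ and $\mathcal A$. The lower bound requires $\delta$ to be zero or polynomially small, and $c_0$ has not been optimized. Below the parametric threshold, the exact rate is determined only for a known density.

## Supplementary Materials

### S1. Proof of Theorem 4

Write $\bar F=\mathbb E(F\mid T)$. Given the earlier messages, each message depends on the data and seed of one site. By induction, the sites remain independent given $T$. This is the usual product property of transcripts; see, for example, Braverman et al. (2016). Hence, if $F$ and $G$ depend on different sites,

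$$\mathbb E(\bar F\bar G)=\mathbb E(FG)=\mathbb EF\,\mathbb EG. \tag{S.1}$$

We also use the resampling argument behind tracing attacks.

**Lemma 1.** *Let $O_i'$ be an independent copy of record $O_i$, and let $O_{-i}$ denote all other records. Put $F=F(O_i,O_{-i},T)$ and $F'=F(O_i',O_{-i},T)$. Then*

$$|\mathbb EF-\mathbb EF'|\le2\epsilon\,\mathbb E|F'|+\sqrt\delta\,(\|F\|_{L^2}+\|F'\|_{L^2}).$$

*Proof.* Let $\mathsf p$ and $\mathsf q$ be densities of the two triples. The second triple has the law of $(O_i,O_{-i},T')$, where $T'$ is computed with $O_i'$ in place of $O_i$. So $(\mathsf p-e^\epsilon\mathsf q)_+$ and $(\mathsf q-e^\epsilon\mathsf p)_+$ each have integral at most $\delta$. They are bounded by $\mathsf p$ and $\mathsf q$, respectively. Integrate $|F|$ against

$$|\mathsf p-\mathsf q|\le(e^\epsilon-1)\mathsf q+(\mathsf p-e^\epsilon\mathsf q)_++(\mathsf q-e^\epsilon\mathsf p)_+ .$$

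The Cauchy–Schwarz inequality and $e^\epsilon-1\le2\epsilon$ finish the proof. ∎

Every function to which we apply Lemma 1 in this section has $L^2$ norm at most $16n^2\kappa^4$ under both laws, by Hölder's inequality. The remainder is therefore at most $\rho=32n^2\kappa^4\sqrt\delta\le32\epsilon^2$. For the vectors $v$ and matrices $B$ below, which are functions of $(O_{-i},T)$, we obtain

$$\mathbb E\langle z_i,v\rangle\le2\epsilon\mathbb E\|v\|+\rho,\quad \mathbb E\langle z_i,v\rangle^2\le3\mathbb E\|v\|^2+\rho,\quad \mathbb E\|Bz_i\|^2\le3\mathbb E\|B\|_F^2+\rho. \tag{S.2}$$

**Step 1: conditional means.** By (S.2),

$$\mathbb E\|\bar Z_k\|^2=\sum_{i\in\mathcal D_k}\mathbb E\langle z_i,\bar Z_k\rangle\le2n_k\epsilon\,\mathbb E\|\bar Z_k\|+n_k\rho .$$

This proves (i).

**Step 2: conditional covariances.** Define

$$\Sigma_k=\mathrm{Cov}(Z_k\mid T),\qquad\Lambda_k=\sum_{i\in\mathcal D_k}z_iz_i^\top,\qquad A_k=(\Sigma_k-\bar\Lambda_k)/n_k .$$

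Then

$$n_kA_k=\mathbb E(Z_kZ_k^\top-\Lambda_k\mid T)-\bar Z_k\bar Z_k^\top. \tag{S.3}$$

With $\chi(x)=|x|\min(|x|,4)$, we claim that

$$\mathbb E\operatorname{tr}\chi(A_k)\lesssim n_k\epsilon^2. \tag{S.4}$$

Let $B$ be $A_k$ with its eigenvalues truncated to $[-4,4]$. Then $\|B\|_F^2\le\operatorname{tr}(A_kB)=\operatorname{tr}\chi(A_k)$. Put $x^2=\mathbb E\|B\|_F^2$ and $y=\max_{i\in\mathcal D_k}\mathbb E\|B(Z_k-z_i)\|$. By (S.2),

$$\mathbb E\|BZ_k\|^2=\sum_i\big\{\mathbb E\langle z_i,B^2(Z_k-z_i)\rangle+\mathbb E\|Bz_i\|^2\big\}\le n_k(8\epsilon y+3x^2+2\rho).$$

Also $y^2\le2\mathbb E\|BZ_k\|^2+2(3x^2+\rho)$. Together these give $y\lesssim n_k\epsilon+\sqrt{n_k}\,x$. By (S.3), (S.2) and (i),

$$x^2\le\mathbb E\operatorname{tr}(A_kB)=\frac1{n_k}\Big\{\sum_i\mathbb E\langle z_i,B(Z_k-z_i)\rangle-\mathbb E\bar Z_k^\top B\bar Z_k\Big\}\lesssim n_k\epsilon^2+\sqrt{n_k}\,\epsilon x .$$

Hence $x\lesssim\sqrt{n_k}\,\epsilon$, and (S.4) follows.

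**Step 3: pairs of sites.** Let $\mathcal N_k=\{\lambda_{\max}(\bar\Lambda_k)>4n_k\}$. Let $v$ be a leading unit eigenvector of $\bar\Lambda_k$ on $\mathcal N_k$, and zero elsewhere. Lemma 1 gives

$$4n_k\mathbb P(\mathcal N_k)\le\sum_i\mathbb E\langle z_i,v\rangle^2\le n_k\{3\mathbb P(\mathcal N_k)+2\kappa^2\sqrt\delta\}.$$

So $\mathbb P(\mathcal N_k)\le2\kappa^2\sqrt\delta$. Outside $\mathcal N_k$ we have $A_k\succeq-4\mathbf I$.

For real $a,a'\ge-4$ we have $-aa'\le\chi(a)+\chi(a')$. Indeed, suppose $a'<0<a$. The left side is at most $a^2+a'^2$ if $a\le4$, and at most $4a$ otherwise.

The squared inner products between two orthonormal eigenbases form a doubly stochastic matrix. Therefore, outside $\mathcal N_k\cup\mathcal N_{k'}$,

$$-\operatorname{tr}(A_kA_{k'})\le\operatorname{tr}\chi(A_k)+\operatorname{tr}\chi(A_{k'}).$$

The $L^4$ norm of $\|A_k\|_F$ is at most $2n\kappa^2$. By Hölder's inequality, the exceptional event contributes at most $8n^2\kappa^5\delta^{1/4}\le8\epsilon^2$ to the expectation. Thus

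$$-\mathbb E\operatorname{tr}(A_kA_{k'})\lesssim(n_k+n_{k'})\epsilon^2. \tag{S.5}$$

For $k\ne k'$, (S.1) and (S.3) give

$$\mathbb E\operatorname{tr}(\bar\Lambda_k\bar\Lambda_{k'})=\mathbb E\langle Z_k,Z_{k'}\rangle^2,\qquad n_k\mathbb E\operatorname{tr}(A_k\bar\Lambda_{k'})=-\mathbb E\bar Z_k^\top\Lambda_{k'}\bar Z_k .$$

Expanding $\Sigma_k=\bar\Lambda_k+n_kA_k$, we find

$$\begin{aligned}\mathbb E\langle Z_k,Z_{k'}\rangle^2-\mathbb E\operatorname{tr}(\Sigma_k\Sigma_{k'})&=\mathbb E\bar Z_k^\top\Lambda_{k'}\bar Z_k+\mathbb E\bar Z_{k'}^\top\Lambda_k\bar Z_{k'}-n_kn_{k'}\mathbb E\operatorname{tr}(A_kA_{k'})\\&\lesssim n_kn_{k'}(n_k+n_{k'})\epsilon^2.\end{aligned} \tag{S.6}$$

The last line uses the second bound in (S.2), part (i) and (S.5).

**Step 4: summation.** Given $T$, the vectors $Z_{\mathcal B}$ and $Z_{\mathcal B'}$ are independent. Their conditional covariances are the corresponding sums of the $\Sigma_k$. Hence

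$$\mathbb E(\langle Z_{\mathcal B},Z_{\mathcal B'}\rangle^2\mid T)\ge\langle\bar Z_{\mathcal B},\bar Z_{\mathcal B'}\rangle^2+\sum_{k\in\mathcal B,\,k'\in\mathcal B'}\operatorname{tr}(\Sigma_k\Sigma_{k'}).$$

The left side has expectation $\sum_{k,k'}\mathbb E\langle Z_k,Z_{k'}\rangle^2$. Also $\langle\bar Z_{\mathcal B},\bar Z_{\mathcal B'}\rangle=\mathbb E(\langle Z_{\mathcal B},Z_{\mathcal B'}\rangle\mid T)$. Summing (S.6) proves (ii). ∎

### S2. Proof of the Lower Bounds in Theorem 1

In this section $\mathcal S$ is either $\{0\}$ or $\mathcal A\cup\{0\}$. In the second case we enlarge the target to $n$ records. This can only help the protocol, and replacing $L$ by $L+1$ changes $\psi_{\mathcal A}$ by a bounded factor.

**Step 1: the priors.** Let $r^2$ be the smaller of $1$ and the minimum in (3.1). Put $q=\lceil r^{-1/(2\alpha)}\rceil$ and $m=q^d$. Then $m\asymp r^{-1/\omega}\lesssim N^2$. Since $r^2$ is at most the first entry of the minimum, and at most twice one of the terms in the second,

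$$\frac{IM}{m^2}+\min\Big\{\frac{L\nu^2}m,\ \frac{L\nu^4\epsilon^2}{m^2}\Big\}\lesssim r^{-2}. \tag{S.7}$$

For $c_0$ large, the condition on $\delta$ in Theorem 4 holds with $\kappa=C\sqrt m$.

Fix $\varphi\in C_c^\infty((-1,1)^d)$ with $\sum_{s\in\mathbb Z^d}\varphi(\cdot-s)^2=1$. Let $\phi(w)$ be the vector with entries $\varphi(qw-s)$, $s\in\{0,\dots,q\}^d$. Each entry is supported on a set of probability $O(1/m)$, and the supports have bounded overlap. Thus, for all $w\in[0,1]^d$,

$$\|\phi(w)\|=1,\qquad\mathbb E\phi(W)\phi(W)^\top\preceq\frac Cm\mathbf I,\qquad\mathbb E|\langle\phi(W),\phi(w)\rangle|\le\frac Cm. \tag{S.8}$$

Let $\lambda=c_1m^{-\omega}\le1$ and $0\le t\le\lambda/2$. Under the prior $\pi_t$, the pairs $(u_s,v_s)$ are independent centred Gaussian, with variances $\lambda$ and covariance $-t$. Given $\mathbf u=(u_s)$, $\mathbf v=(v_s)$ and $W\sim p$, the records are drawn as follows.

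- At sites in $\mathcal S$, $(X,Y)$ is Gaussian with mean $(\mu_1,\mu_2)=(\mathbf u^\top\phi(W),\mathbf v^\top\phi(W))$, unit variances and covariance $t$.
- At other sites, $X\sim\mathrm N(\mu_1,1)$ and $Y\sim\mathrm N(0,1)$ independently.

Thus $f=\mathbf u^\top\phi$. On $\mathcal S$ we have $\beta^{(k)}=t$ and $g^{(k)}=(\mathbf v-t\mathbf u)^\top\phi$. Elsewhere $\beta^{(k)}=0$ and $g^{(k)}=0$. Assumption 1 holds.

Differentiation for integer orders, and interpolation between them, give $\|\mathbf u^\top\phi\|_{H^\alpha}^2\lesssim m^{\omega-1}\|\mathbf u\|^2$. The right side has expectation $O(c_1)$. Also $\mathbb E\|\mathbf u^\top\phi\|_\infty^2\lesssim\lambda\log(em)\lesssim c_1$. The same bounds hold for $\mathbf v$. For small $c_1$, Assumption 2 therefore holds with $\pi_t$-probability at least $0.95$.

**Step 2: the score is a U-statistic.** We use second derivatives of the likelihood, in the spirit of Bhattacharyya (1946). Let $\mathsf p_i$ be the density of record $i$, let $\mathsf p=\prod_i\mathsf p_i$, and put

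$$\phi_i=\phi(W_i),\qquad a_i=\partial_{\mu_1}\log\mathsf p_i,\qquad b_i=\partial_{\mu_2}\log\mathsf p_i .$$

The pair $(a_i,b_i)$ is centred Gaussian, independent of $W_i$, with variances at most $4/3$. Outside $\mathcal S$ we have $b_i=0$.

The derivative of a bivariate Gaussian density in its covariance equals its mixed second derivative in location (Plackett, 1954). So

$$\partial_t\mathsf p_i=\partial_{\mu_1}\partial_{\mu_2}\mathsf p_i,\qquad\partial_t\pi_t=-\sum_s\partial_{u_s}\partial_{v_s}\pi_t .$$

Because $\|\phi_i\|=1$, the product rule gives

$$\sum_s\partial_{u_s}\partial_{v_s}\mathsf p=\partial_t\mathsf p+H\mathsf p,\qquad H=\sum_{i\ne i'}a_ib_{i'}\langle\phi_i,\phi_{i'}\rangle .$$

Integration by parts in $(\mathbf u,\mathbf v)$ now yields $\partial_t\int\mathsf p\,\pi_t=-\int H\mathsf p\,\pi_t$. The interchanges are justified because all the Gaussian densities are nondegenerate.

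Let $\mathbb Q_t$ be the law of $T$ under the mixture. For every event $E$,

$$|\partial_t\mathbb Q_t(E)|\le\sup_{\mathbf u,\mathbf v}\mathbb E_{t,\mathbf u,\mathbf v}|\bar H|. \tag{S.9}$$

On the right side the parameters are fixed, so the records are independent and Section S1 applies. Write $H=H_\times+\sum_{k\in\mathcal S}H_k$, where $H_k$ collects the pairs inside site $k$.

**Step 3: pairs at different sites.** Colour each site red or blue by a fair coin. Then $H_\times$ is four times the average over colourings of

$$\Big\langle\sum_{i\text{ red}}a_i\phi_i,\ \sum_{i\text{ blue}}b_i\phi_i\Big\rangle .$$

Fix a colouring. Let $\mathcal B$ be the red sites and $\mathcal B'$ the blue sites of $\mathcal S$. By (S.8), Theorem 4 applies with $z_i=c\sqrt m\,a_i\phi_i$ on $\mathcal B$ and $z_i=c\sqrt m\,b_i\phi_i$ on $\mathcal B'$.

Part (ii) gives $\mathbb E\langle\bar Z_{\mathcal B},\bar Z_{\mathcal B'}\rangle^2\lesssim ML\nu$. Part (i) and the orthogonality (S.1) give

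$$\big(\mathbb E|\langle\bar Z_{\mathcal B},\bar Z_{\mathcal B'}\rangle|\big)^2\le\mathbb E\|\bar Z_{\mathcal B}\|^2\,\mathbb E\|\bar Z_{\mathcal B'}\|^2\lesssim ML\nu^2\epsilon^2 .$$

Taking the smaller bound, $(\mathbb E|\bar H_\times|)^2\lesssim IM/m^2$.

**Step 4: pairs at the same site.** The statistic $H_k$ is degenerate, so (S.8) gives $\mathbb E\bar H_k^2\le\mathbb EH_k^2\lesssim\nu^2/m$.

Next apply Lemma 1 to $F=\bar H_ka_ib_{i'}\langle\phi_i,\phi_{i'}\rangle$, resampling record $i'$. Here $\mathbb EF'=0$, and $\mathbb E|F'|\lesssim\|\bar H_k\|_{L^2}/m$ by (S.8). Both $L^2$ norms are $O(\nu^2)$. Summing over pairs,

$$\mathbb E\bar H_k^2\lesssim\nu^2\epsilon\|\bar H_k\|_{L^2}/m+\nu^4\sqrt\delta .$$

Since $\sqrt\delta\le\epsilon^2/m^2$, this gives $\mathbb E\bar H_k^2\lesssim\nu^4\epsilon^2/m^2$.

The $\bar H_k$ are orthogonal by (S.1). With Step 3 and (S.7), we conclude that $\mathbb E|\bar H|\lesssim1/r$. Since $\lambda\asymp r$, (S.9) shows that $\mathrm{TV}(\mathbb Q_0,\mathbb Q_t)\le0.1$ for all $t\le cr$.

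**Step 5: the parametric term.** Now fix $\mathbf u=\mathbf v=0$ and let $t\le1/2$. The score for $t$ is a sum, over the records of $\mathcal S$, of centred variables with bounded eighth moments. By Theorem 4(i), Jensen's inequality and (S.1), its conditional expectation has second moment $O(I)$. The transcript laws at $0$ and $t$ are therefore within total variation $0.1$ for all $t\le c(1\wedge I^{-1/2})$.

**Step 6: conclusion.** For every $t\le c(1\wedge\psi_{\mathcal S})^{1/2}$, one of the two constructions gives priors with $\beta^{(0)}=0$ and $\beta^{(0)}=t$ whose transcript laws are within $0.1$. Each prior gives mass at least $0.95$ to $\mathcal P(p)$, provided $t\le h$ when $\mathcal S=\{0\}$.

Under one of the two mixtures, any estimator errs by at least $t/2$ with probability at least $0.45$. Its maximal risk over $\mathcal P(p)$ is thus at least $t^2/10$. Similarly, an interval with coverage $0.95$ contains both $0$ and $t$ with $\mathbb Q_0$-probability at least $0.7$. Its maximal expected length is thus at least $0.65t$.

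The two choices of $\mathcal S$ allow $t^2\asymp1\wedge h^2\wedge\psi_{\{0\}}$ and $t^2\asymp1\wedge\psi_{\mathcal A}$. The sum of these two quantities is at least $\Psi$. ∎

### S3. Analysis of Algorithm 1

From here on we may assume that $N$ exceeds any fixed constant and that $I\ge1$. Otherwise the zero estimator satisfies the claimed risk bounds. We return to the notation $m=m_J$ and $\theta=m/\sqrt M$.

**Lemma 2.** *Let $m\le N^2$, and let each fold have at least $N/\ell^C$ records. For version (b), assume also $\theta\le\ell^{-C_3}$ with $C_3$ large. Then there is an event $\Omega$, determined by the training stage, with $\mathbb P(\Omega^c)\le N^{-10}$ and the following properties.*

*(i) On $\Omega$, $\|\hat f-P_Jf\|_\infty\preccurlyeq\sqrt\theta+\theta$.*

*(ii) For each fixed $v\in L^2$,*

$$\mathbb E\,1_\Omega\langle\hat f-P_Jf,v\rangle_p^2\preccurlyeq\sum_{j=0}^J\Big(\frac1N+\frac{m_j}M\Big)\|v-P_{j-1}v\|^2 .$$

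*Proof.* For a call at level $j$, let $\xi$ be $\mathsf G_j(u)$ minus its conditional mean given the past. These variables are martingale differences. The residuals are bounded by $R$, and each averaged noise coordinate has variance $\preccurlyeq Km_j/(N\epsilon)^2\le m_j/M$. Hence, for every $u$,

$$\mathbb E(\langle\xi,v\rangle^2\mid\text{past})\preccurlyeq(1/N+m_j/M)\|v\|^2. \tag{S.10}$$

Apply Bernstein's inequality to each coordinate and take a union bound over coordinates and calls. This gives an event $\Omega$ of the stated probability on which every call satisfies

$$\|\xi\|_\infty\preccurlyeq\sqrt{m/N}+m/N+m/\sqrt M\lesssim\sqrt\theta+\theta. \tag{S.11}$$

Here we used $\sqrt M\le N$.

If $\|u\|_\infty\le R/2$, the conditional mean of $\mathsf G_j(u)$ is $\Gamma_jP_j(f-u)$ plus a truncation bias in $\mathcal V_j$. By Assumption 1, this bias has supremum norm at most $N^{-20}$.

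We claim that, on $\Omega$,

$$P_Jf-\hat f=\sum_{j=0}^J(\mathbf I-P_{j-1})(\zeta_j+r_j),\qquad\|r_j\|_\infty\le N^{-15}, \tag{S.12}$$

where $\zeta_j$ is a fixed linear function of the variables $\xi$ at level $j$. In version (a) this is immediate, with $\zeta_j=-\Gamma_j^{-1}\xi$.

For version (b), take $C_3$ so large that $\|\xi\|_\infty\le1$ on $\Omega$. Put $B_j=\mathbf I-\Gamma_j/p_0$ on $\mathcal V_j$. On each cube it contracts the $L^2$ norm by the factor $1-p_0^{-2}$. So $B_j^t$ has supremum operator norm at most $C(1-p_0^{-2})^t$.

Let $\eta_j$ be the error $f-u$ after level $j$, with $\eta_{J+1}=f$. As long as all earlier iterates satisfy $\|u\|_\infty\le R/2$, the error after $t$ steps at level $j$ is

$$(\mathbf I-P_j)\eta_{j+1}+B_j^tP_j\eta_{j+1}-p_0^{-1}\sum_{t'\le t}B_j^{t-t'}(\xi_{t'}+\text{bias}_{t'}). \tag{S.13}$$

At $t=t_*$ this equals $(\mathbf I-P_j)\eta_{j+1}+\zeta_j+r_j$, where

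$$\zeta_j=-p_0^{-1}\sum_{t\le t_*}B_j^{t_*-t}\xi_t,\qquad\|r_j\|_\infty\lesssim RN^{-20}.$$

The spaces are nested, so $(\mathbf I-P_j)(\mathbf I-P_i)=\mathbf I-P_i$ for $j\le i$. Therefore

$$\eta_j=(\mathbf I-P_J)f+\sum_{i>j}(\mathbf I-P_{i-1})(\zeta_i+r_i)+\zeta_j+r_j .$$

Together with (S.13), this bounds the next iterate in supremum norm by $C(J+1)$. This is below $R/2$ because $J\lesssim\ell$. By induction the proviso holds at every step, and the case $j=0$ is (S.12).

Part (i) follows from (S.11) and (S.12). For (ii), use

$$\langle(\mathbf I-P_{j-1})\zeta_j,v\rangle_p=\langle\zeta_j,\,p(v-P_{j-1}v)\rangle$$

and then (S.10). The remainders $r_j$ are absorbed by $\theta\ge1/N$ in (i), and by the term $j=0$ in (ii). ∎

### S4. Proofs of the Upper Bounds and of Corollary 1

For any $\beta^*$ in the convex hull of $\{\beta^{(k)}:k\in\mathcal S\}$,

$$|\hat\beta-\beta^{(0)}|\le h_{\mathcal S}+4|S_Y-\beta^*S_X|+4(\tfrac14-S_X)_+ . \tag{S.14}$$

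We will always take $m\le N^2$, and $m\gtrsim\nu$ in the within-site route. Outside an event of probability $O(N^{-10})$, no truncation or block deletion then occurs in forming the published sums of Algorithm 2. This follows from Assumption 1, Lemma 2(i) and binomial tail bounds. Since $|\hat\beta|\le1$, we may compute with the untruncated sums.

**Across sites.** Let $\beta^*$ and $g^*$ be the averages of $\beta^{(k)}$ and $g^{(k)}$ over the records in $\mathcal E$. Given the training stage, $S_Y$ and $S_X$ have means

$$\beta^*\tau^2+\langle f-\hat f,\beta^*f+g^*\rangle_p,\qquad\tau^2+\langle f-\hat f,f\rangle_p .$$

On $\Omega$, their conditional variances are

$$\preccurlyeq(1+\theta^2)\Big(\frac1{L\nu}+\frac1{L\nu^2\epsilon^2}\Big)\lesssim\frac{1+\theta^2}I .$$

For $v\in2\mathcal F$, (2.1) gives $|\langle f-P_Jf,v\rangle_p|=|\langle f-P_Jf,v-P_Jv\rangle_p|\lesssim m^{-\omega}$. Lemma 2(ii) then yields

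$$\mathbb E\,1_\Omega\langle f-\hat f,v\rangle_p^2\preccurlyeq m^{-2\omega}+\frac1N+\frac{1+m^{1-\omega}}M .$$

Now $m^{1-\omega}/M\le m^{-2\omega}+m^2/M^2$, $I\le M\wedge N$ and $\tau^2\ge1/2$. So (S.14) gives

$$\mathbb E(\hat\beta-\beta^{(0)})^2\preccurlyeq h_{\mathcal S}^2+\frac1I+m^{-2\omega}+\frac{m^2}{IM}. \tag{S.15}$$

For known $p$, take $m\asymp(IM)^{1/(2+2\omega)}$. This gives the first entry of the minimum in (3.1).

For unknown $p$, take the largest $J$ with $m\le\sqrt M\,\ell^{-C_3}$. This gives $h_{\mathcal S}^2+I^{-1}+M^{-\omega}$, up to logarithms. If no such $J$ exists, that bound is trivial.

**Within sites, known density.** Let $\nu\ge2$, and put $v=\beta^{(k)}f+g^{(k)}$. At site $k$,

$$\mathbb E\,\mathbf X^\top Q\mathbf Y/\nu=\beta^{(k)}\tau^2+\langle f-P_Jf,v-P_Jv\rangle_p=\beta^{(k)}\tau^2+O(m^{-\omega}).$$

The off-diagonal part is a U-statistic. Its kernel has second moment $O(m)$, and its projections $X\,P_Jv(W)$ and $Y\,P_Jf(W)$ have bounded variance. By Hoeffding's decomposition, $\mathbf X^\top Q\mathbf Y/\nu$ has variance $O(1/\nu+m/\nu^2)$. The same calculation applies to $\mathbf X^\top Q\mathbf X/\nu$, with mean $\tau^2+O(m^{-\omega})$.

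Averaging over sites and adding the noise, for $m\gtrsim\nu$,

$$\mathbb E(\hat\beta-\beta^{(0)})^2\preccurlyeq h_{\mathcal S}^2+m^{-2\omega}+\frac m{L\nu^2}+\frac{m^2}{L\nu^4\epsilon^2}.$$

Take $m\asymp\nu\vee\min\{(L\nu^2)^{1/(1+2\omega)},(L\nu^4\epsilon^2)^{1/(2+2\omega)}\}$. When the maximum is attained by $\nu$, the last two terms are $O(1/I)$. In all cases we obtain $h_{\mathcal S}^2+1/I$ plus the second entry of the minimum in (3.1). For $\nu=1$ this route is not needed, since $M\ge1$ makes the first entry the smaller one.

Choosing the best group and route, or the zero estimator, completes the proof of Theorem 1. ∎

**Within sites, unknown density.** Take the largest $J$ with $\dim\mathcal V_J\le\nu/2$, so that $m\asymp\nu$. If there is none, $\nu$ is bounded and the bound below is trivial. The noise has variance $\preccurlyeq1/I$.

Stack the records of $\mathcal S$, and let $Q$ now denote the block diagonal matrix over all its sites. It is an orthogonal projection of rank at least $L\nu/2$, and it depends only on the $W_i$. Let $\beta^*$ be the average of the $\beta^{(k)}$, weighted by each site's nonnegative contribution to $\mathbf X^\top Q\mathbf X$. If all contributions vanish, use equal weights. Then

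$$\mathbf X^\top Q\mathbf Y-\beta^*\mathbf X^\top Q\mathbf X=\mathbf f^\top Q\mathbf g+\mathbf V^\top Q\mathbf g+\mathbf X^\top Q\mathbf U .$$

The last two terms have second moment $O(L\nu)$. Since $Q$ annihilates $\mathcal V_J$ at each site,

$$|\mathbf f^\top Q\mathbf g|\le\sum_{k\in\mathcal S}\sum_{i\in\mathcal D_k}\{(f-P_Jf)^2+(g^{(k)}-P_Jg^{(k)})^2\}(W_i).$$

The summands are independent and bounded, with mean $O(\nu^{-\omega})$. Hence $\mathbb E(S_Y-\beta^*S_X)^2\preccurlyeq\nu^{-2\omega}+1/I$.

Given the $W_i$, the variable $\mathbf X^\top Q\mathbf X$ has mean at least $\operatorname{tr}(Q)/2\ge L\nu/4$. Its conditional variance is $O(\|Q\|_F^2+\|Q\mathbf f\|^2)=O(L\nu)$. So $\mathbb E(\frac14-S_X)_+^2\preccurlyeq1/I$.

By (S.14), the risk is $\preccurlyeq h_{\mathcal S}^2+I^{-1}+\nu^{-2\omega}$. Taking the better of this route and the across-site route proves Theorem 2. ∎

**Proof of Corollary 1.** Part (i) follows from Theorem 2. For (ii), note that $\Psi=1\wedge\psi_{\mathcal S}$ in both cases. The first entry of the minimum in (3.1), multiplied by $I$, is $(I/M^\omega)^{1/(1+\omega)}$.

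If $\nu\epsilon^2\ge1$, then $L\nu^2=I\nu$, and $I$ times the second entry is at least $(I/\nu^{2\omega})^{1/(1+2\omega)}$. Otherwise $L\nu^4\epsilon^2=I\nu^2$, and it is at least $(I/\nu^{2\omega})^{1/(1+\omega)}$. Each of these quantities, and $I$ itself, is at least $\varrho^{1/(1+2\omega)}$. Theorem 1 gives the claim. ∎

### S5. Proof of Theorem 3

Write $\beta$ and $g$ for the common parameters of $\mathcal S$, and put $\mu=\beta f+g$. Set aside a fraction $1/\ell$ of every site for training. Set aside two further such fractions of each site of $\mathcal S$ for pilot estimates. The remaining records of $\mathcal S$ form $\mathcal E$, so $|\mathcal E|/(L\nu)\to1$.

**Pilot estimates.** Run Algorithm 1(b) on the pilot records of $\mathcal S$, at the largest level $j_0$ with $m_{j_0}\le N^{c/2}$. Run it once with $X$ and once with $Y$, obtaining $\tilde f,\tilde\mu\in\mathcal V_{j_0}$.

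The proof of Lemma 2(i) applies with $L\nu$ and $L\nu^2\epsilon^2$ in place of $N$ and $M$ in (S.10) and (S.11). The corresponding value of $\theta$ is at most $N^{-c/2}$. With probability tending to one, $\tilde f-f$ and $\tilde\mu-\mu$ are therefore uniformly bounded, with $L^2$ norm $O(N^{-c'})$ for some $c'>0$. The same holds for

$$g_\circ=g-\tilde\mu+\beta\tilde f .$$

**Transferred estimate.** Put $c_2=\min\{c/2,\,c/(4\omega)\}$. Compute $\hat f$ by Algorithm 1(b) on the training records, at the largest level $J$ with $m\le\sqrt M\,N^{-c_2}$. Since $\sqrt M\ge N^c$, we have $J\ge j_0$. On $\Omega$, the error $\eta=f-\hat f$ is uniformly bounded and $\|\eta\|\to0$.

For $j\ge j_0$ we have $g_\circ-P_jg_\circ=g-P_jg$. The pilots are independent of $\hat f$. On the good pilot event, Lemma 2(ii) and (2.1) give

$$\mathbb E\big(1_\Omega\langle\eta,g_\circ\rangle_p^2\mid g_\circ\big)\preccurlyeq m^{-2\omega}+\frac{\|g_\circ\|^2}N+\frac{m_{j_0}+m^{1-\omega}}M .$$

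By the hypotheses, $m^{-2\omega}\lesssim N^{-c/2}/(L\nu)$ and $M\ge N^cL\nu$. Also $m^{1-\omega}/M\le m^{-2\omega}+1/M$. Every term is thus smaller than $1/(L\nu)$ by a power of $N$, and

$$\langle\eta,g_\circ\rangle_p=o_P\{(L\nu)^{-1/2}\}. \tag{S.16}$$

**Asymptotic normality.** Let $S_Y$ and $S_X$ be the averages over $\mathcal E$ of $(X-\hat f)(Y-\tilde\mu)$ and $(X-\hat f)(X-\tilde f)$. Each factor is truncated at $R$, and each site adds Laplace noise of scale $6R^2/\epsilon$ to each of its sums. Set $\hat\beta=S_Y/S_X$.

With probability tending to one, no truncation occurs. The noise has variance $\preccurlyeq N^{-c}/(L\nu)$. Hence $S_X-\tau^2\to0$ in probability, and

$$S_Y-\beta S_X=\frac1{|\mathcal E|}\sum_{i\in\mathcal E}\{V_i+\eta(W_i)\}\{U_i+g_\circ(W_i)\}+o_P\{(L\nu)^{-1/2}\}.$$

Condition on the pilot and training stages. The differences between the summands and $V_iU_i$ are then independent, with mean $\langle\eta,g_\circ\rangle_p$. On the good events their variance is $O(\|\eta\|^2+\|g_\circ\|^2)=o(1)$. By (S.16),

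$$\sqrt{L\nu}\,(\hat\beta-\beta)=\frac1{\tau^2\sqrt{|\mathcal E|}}\sum_{i\in\mathcal E}V_iU_i+o_P(1).$$

Lyapunov's theorem gives the normal limit.

**Variance estimation.** In one more round, the sites release their sums over $\mathcal E$ of

$$[X-\hat f]_R^2\,[Y-\tilde\mu-\hat\beta(X-\tilde f)]_R^2,$$

with Laplace noise of scale $3R^4/\epsilon$. Let $S_2$ be the resulting average, and put $\hat\sigma^2=|S_2|/S_X^2$.

Truncation and noise are again negligible. Expand the square in $\hat\beta-\beta=o_P(1)$ and apply Chebyshev's inequality conditionally. This gives $S_2-\mathbb E(V^2U^2)\to0$ in probability, so $\hat\sigma/\sigma\to1$.

Each record of $\mathcal E$ enters three releases of budget $\epsilon/3$. Every other record enters at most one release of budget $\epsilon$. The protocol is therefore $(\epsilon,0)$-STDP. ∎
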